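# THE PRICE OF PERMISSIBLE CHANGES IN THE INVERSE FRACTIONAL MATCHING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inverse fractional matching problem, $r$ given basic solutions must be made optimal by a weight change of least total size, subject to a bound on the change of each edge. We determine how much such bounds can cost on simple graphs with $n$ nodes. Suppose all edges have the same bound, equal to $\lambda$ times the smallest feasible one. The worst ratio of the bounded to the unbounded optimum is then $\Theta(n^2)$ for each fixed $\lambda\in[1,2)$, and $\Theta(1+\min\{rn/\lambda,\,n^2/\lambda^2\})$ for $\lambda\ge2$. When $\min\{r,\sqrt n\}\ll\lambda\ll n$ we find the leading constant, which is twice that for bipartite graphs. For arbitrary feasible bounds, we show that the least squares change is within a factor $O(n^{2/3})$ of optimal in every symmetric norm, and that no choice of change guarantees a smaller order.

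## 1. Introduction

Inverse network optimization began with the work of Burton and Toint [3] and is surveyed in [11]. Zhang, Liu and Ma [14] reduced the inverse fractional matching problem to a circulation problem. Their model prescribes several solutions, minimizes the total change of the weights, and limits each edge to a *permissible change*. Ahuja and Orlin [1] treat the total change and the largest change as separate objectives. Later work gives algorithms [2] and min-max formulae [8] for general models with bounds.

One would like to strengthen [14] by producing a change that is small on every edge and nearly as cheap as the unrestricted optimum. We show how far this is possible. The only earlier estimates we know to apply come from comparing norms in $\mathbb R^E$. They give a loss of at most $\max\{1,|E|/\lambda\}$ in total change when the largest change may be $\lambda$ times its minimum. They also give a loss of at most $\sqrt{|E|}$ in all symmetric norms at once. Simultaneous approximation of norms is studied in [9, 10], and the square root of the dimension is unavoidable for general covering polyhedra [10]. On dense graphs these two estimates have orders $n^2/\lambda$ and $n$. We replace them by $1+\min\{rn/\lambda,n^2/\lambda^2\}$ (for $\lambda\ge2$) and $n^{2/3}$, and we construct examples attaining both.

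Some ingredients come from flow theory. Our examples develop the familiar graph in which one edge lies in parallel with many long paths, a bad case for electrical flows [4, 7]. The count of edges between levels of a simple graph follows Even and Tarjan [5]. The use of a topological order in Lemma 5 follows Karger and Levine [12].

Section 2 defines the price of permissible changes, and Section 3 gives the examples. Section 4 proves matching upper bounds and deduces the main results, Theorems 1 and 2. Section 5 treats symmetric norms, and Section 6 treats the symmetric transportation problem.

Throughout, $G=(V,E;c)$ is a simple weighted graph with at most $n$ nodes, where $n\ge4$. We write $[ij]$ for an edge, $(i,j)$ for an arc, and $E_i$ for the set of edges at node $i$. The fractional matching problem is

(PFM)
$$\begin{aligned}\text{Min}\quad&\sum_{e\in E}c_ex_e\\ \text{s.t.}\quad&\sum_{e\in E_i}x_e=1,\quad\forall i\in V,\qquad x\ge0.\end{aligned}$$

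A feasible solution is basic if and only if its support is a node-disjoint union of single edges, with value $1$, and odd cycles, with value $1/2$ [13, Chapter 30].

## 2. The price of permissible changes

Let at most $r$ basic solutions be prescribed, and let $S$ be the union of their supports. Then $|S|\le rn$. Each node meets at most $2r$ edges of $S$, and at most $r$ if $G$ is bipartite.

Call a change $z\in\mathbb R^E$ *admissible* if all the prescribed solutions are optimal for $c+z$. By complementary slackness, this holds exactly when there are potentials $u\in\mathbb R^V$ with
$$u_i+u_j\le c_e+z_e\quad\forall e=[ij]\in E,\qquad\text{with equality for }e\in S.\tag{1}$$
The inverse problem of [14] is

(IFM)
$$\begin{aligned}\text{Min}\quad&\|z\|_1\\ \text{s.t.}\quad&z\text{ is admissible},\qquad |z_e|\le\varepsilon_e,\quad\forall e\in E.\end{aligned}$$

It is assumed in [14] that $\varepsilon_e\le c_e$. Our examples satisfy this assumption, and our upper bounds do not need it.

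For any $u$, define
$$z_e(u)=\begin{cases}u_i+u_j-c_e,&\text{if }e=[ij]\in S,\\ \max\{u_i+u_j-c_e,0\},&\text{if }e=[ij]\notin S.\end{cases}$$
The change $z(u)$ is admissible, and (1) implies $|z_e(u)|\le|z_e|$. So optimal changes may be taken in this form.

Until Section 5, all $\varepsilon_e$ have a common value $\varepsilon$. Let $F(\varepsilon)$ be the optimal value of (IFM), and let $\varepsilon^*$ be the least $\varepsilon$ for which it is feasible. We exclude the trivial case $\varepsilon^*=0$. For $\lambda\ge1$, the *price* of the instance is
$$F(\lambda\varepsilon^*)/F(\infty).$$
Let $P(n,r,\lambda)$ be the supremum of the price over all instances, and let $P_{\rm bip}(n,r,\lambda)$ be the supremum over bipartite instances.

**LEMMA 1.** *There are potentials $v$ such that $b=z(v)$ vanishes outside $S$ and satisfies $-2\varepsilon^*\le b_e\le0$ on $S$. The price is at most $\max\{1,|E|/\lambda\}$, and for $\lambda\ge2$ it is at most $\max\{1,2|S|/\lambda\}$.*

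PROOF. Take $u$ with $\|z(u)\|_\infty=\varepsilon^*$ and put $v_i=u_i-\varepsilon^*/2$. This proves the first assertion. If $F(\infty)\le\lambda\varepsilon^*$, an unrestricted optimum respects the bound and the price is $1$. Otherwise the price is at most $F(\lambda\varepsilon^*)/(\lambda\varepsilon^*)$. The changes $z(u)$ and $b$ then give the two estimates. ∎

The true worst case will be expressed through the function
$$\Phi(r,t)=\max_{s\ge0}\;s\min\{s,r\}\Big(1-\frac st\Big)=\begin{cases}rt/4,&\text{if }t\ge2r,\\ r^2(1-r/t),&\text{if }3r/2\le t\le2r,\\ 4t^2/27,&\text{if }0<t\le3r/2.\end{cases}\tag{2}$$
The maximum is attained at $s=t/2$, $r$ and $2t/3$ respectively, so always in $[t/2,2t/3]$. The definition also gives
$$\tfrac18\min\{rt,t^2\}\le\Phi(r,t)\le\tfrac14\min\{rt,t^2\},\qquad \Phi(r,\kappa t)\le\kappa^2\Phi(r,t)\quad(\kappa\ge1).\tag{3}$$

## 3. Constructing instances of high price

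Take node-disjoint bipartite graphs $B_1,\dots,B_k$, called *blocks*, where $B_j$ has sides $X_j$ and $Y_j$. Join every node of $Y_j$ to every node of $X_{j+1}$, for $1\le j<k$. Add an edge $e_0=[pq]$ on two new nodes, and complete the graph in one of two ways.

- *The ring.* Join $p$ to all of $X_1$ and $q$ to all of $Y_k$. This graph is bipartite. Put $L=2k+2$.
- *The fold.* Join both $p$ and $q$ to all of $X_1$. Add a matching $M$ on new nodes, and join each of these nodes to all of $Y_k$. Put $L=4k+4$.

The block edges, the edge $e_0$ and the edges of $M$ are called *inner* edges. The others are *joining* edges. Set $c_{e_0}=K+L$ and $c_e=K$ for $e\ne e_0$. The constant $K$ does not affect admissibility, and we take it larger than every permissible change used.

We define a random closed walk of length $L$ which alternates between inner and joining edges. It starts by going from $q$ to $p$. It then crosses $B_1,\dots,B_k$ in turn, using an independent uniformly chosen edge of each block. In the ring it now returns directly to $q$. In the fold it traverses a uniformly chosen edge of $M$, crosses $B_k,\dots,B_1$ with new independent choices, and returns to $q$. Let $\pi_e$ be the expected number of traversals of $e$.

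**LEMMA 2.** *Suppose that $S$ contains all inner edges. Then $\varepsilon^*=1$, $F(\infty)\le L$, and every admissible $z$ satisfies*
$$\sum_{e\in E}\pi_e|z_e|\ge L.\tag{4}$$

PROOF. On any of the walks, the sum of $u_i+u_j$ over the inner edges equals the sum over the joining edges. By (1), the sum of $c_e+z_e$ over its inner edges is therefore at most the sum over its joining edges. For $c$ itself, the first sum exceeds the second by $L$. Hence the sum of $|z_e|$ along the walk is at least $L$. Taking expectations gives (4). Since $\sum_e\pi_e=L$, we also get $\varepsilon^*\ge1$.

Lowering $c_{e_0}$ by $L$ makes all weights equal, so $F(\infty)\le L$.

Finally, let $z_e=-1$ on inner edges and $z_e=1$ on joining edges. Let $u_i-K/2$ be
$$-2(k-j)-\tfrac52\ \text{ on }X_j,\qquad 2(k-j)+\tfrac32\ \text{ on }Y_j,\qquad 2k+\tfrac32\ \text{ at }p.$$
In the ring, let it be $-1/2$ at $q$. In the fold, let it be $2k+3/2$ at $q$ and $-1/2$ at the nodes of $M$. Then (1) holds with equality on every edge, so $\varepsilon^*\le1$. ∎

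**LEMMA 3.** *Let $k\ge3$ and $s\ge1$ be integers, let $\rho=\min\{r,s\}$, and let $\lambda\ge1$. With $L=2k+2$, there are bipartite instances having*

(a) *at most $Ls$ nodes, $\rho$ prescribed solutions and price at least $\rho s(1-3\lambda/L)$;*

(b) *at most $Ls$ nodes, one prescribed solution and price at least $s^2(L-(k+3)\lambda)/L$;*

(c) *at most $Ls+4\rho s$ nodes, $\rho$ prescribed solutions and price at least $\rho s(1-\lambda/L)$.*

*With $L=4k+4$ and $s\ge2$, there is an instance having*

(d) *at most $Ls+16\rho s$ nodes, $\rho$ prescribed solutions and price at least $2\rho(s-1)(1-\lambda/L)$.*

PROOF. In each case $S$ will contain all inner edges. By Lemma 2, it suffices to bound $\|z\|_1/L$ from below for every admissible $z$ with $\|z\|_\infty\le\lambda$.

(a) Use the ring. Let each block be a union of $\rho$ disjoint perfect matchings between two sets of size $s$. The $l$th prescribed solution consists of $e_0$ and the $l$th matching of each block. A walk has three edges meeting $\{p,q\}$. Every edge not meeting $\{p,q\}$ has $\pi_e=1/(\rho s)$ or $\pi_e=1/s^2\le1/(\rho s)$. So (4) gives $L\le3\lambda+\|z\|_1/(\rho s)$.

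(b) Use the instance of (a) with $\rho=1$. The $k$ block edges of a walk and its three edges meeting $\{p,q\}$ contribute at most $(k+3)\lambda$. All remaining edges have $\pi_e=1/s^2$. So $L\le(k+3)\lambda+\|z\|_1/s^2$.

(c) In (a), replace each of $B_1$ and $B_k$ by a matching with $\rho s$ edges, used by all the prescribed solutions. Now $\pi_e\le1/(\rho s)$ for every $e\ne e_0$. So $L\le\lambda+\|z\|_1/(\rho s)$.

(d) Use the fold. Let $M$ and $B_1$ be matchings with $4\rho s$ edges each. Add to $Y_1$ one further node $o$, which is isolated in $B_1$ but is joined to $X_2$.

For $j\ge2$, index each side of $B_j$ by $\mathbb Z_{2s}$, and let $M_d$ match $i\in X_j$ to $i+d\in Y_j$. The sets $M_{2l}\cup M_{2l+1}$, $0\le l<\rho$, are edge-disjoint Hamiltonian cycles on $X_j\cup Y_j$. Delete two edges of $M_{2l}$ from the $l$th cycle. This leaves two paths, each with one end in $X_j$ and one in $Y_j$. Let $B_j$ be the union of these $\rho$ pairs of paths. It has $\rho(4s-2)$ edges and maximum degree at most $2\rho$. The whole graph has $3+16\rho s+4s(k-1)$ nodes.

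For each $l$ we form a cycle. It starts at $o$, follows the first path of the $l$th pair in each of $B_2,\dots,B_k$, traverses one edge of $M$, and returns to $o$ along the second paths. It contains $o$, two nodes of $M$ and all nodes of $B_2,\dots,B_k$, so it is odd. Give its edges the value $1/2$. Give the value $1$ to $e_0$, to the edges of $B_1$ and to the other edges of $M$. These $\rho$ solutions are basic, and their supports cover the inner edges.

An edge meeting $B_1$ or $M$ has $\pi_e\le2/(4\rho s)$. An edge of $B_j$ with $j\ge2$ has $\pi_e=1/(\rho(2s-1))$. Every other joining edge has
$$\pi_e\le2\Big(\frac{2\rho}{\rho(4s-2)}\Big)^2\le\frac1{2s(s-1)}.$$
Thus $\pi_e\le1/(2\rho(s-1))$ for all $e\ne e_0$, and (4) gives $L\le\lambda+\|z\|_1/(2\rho(s-1))$. ∎

## 4. Obtaining a cheap permissible change

We now interpolate between the potentials of an unrestricted optimum and those of Lemma 1. The interpolation varies with the level of their difference, and it is concentrated on levels crossed by few edges of $S$. Passing to the bipartite double of $G$, as in [14], would lose a factor $4$, because $\Phi(2r,2t)=4\Phi(r,t)$. To obtain the correct factor $2$ we work in $G$ itself.

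**LEMMA 4.** *Let $\sigma=2$, or let $\sigma=1$ and $G$ be bipartite. Suppose each node meets at most $\sigma r$ edges of $S$. Then for all $\lambda>2$ and $\delta>0$ the price is at most*
$$1+\frac2\delta+\sigma\,\Phi\Big(r,\frac{(1+\delta/2)\,n}{\lambda-2}\Big).$$

PROOF. Scale the weights so that $\varepsilon^*=1$. Put $\ell=2+\delta$, $\nu=\ell n/2$ and $\tau=\lambda-2$. Let $b=z(v)$ be as in Lemma 1, and choose $h\in\mathbb R^V$ such that $a=z(v+h)$ has $\|a\|_1=F(\infty)$.

Fix an order of the ends of every edge $e=[ij]$. If $\sigma=1$, let the colour classes be $V^1,V^2$ and take $i\in V^1$. Let $I_e$ be the closed interval with ends $-h_j$ and $h_i$.

*Step 1. Interpolation.* Let $\eta:\mathbb R\to[0,1]$ be a step function, required to be even if $\sigma=2$. Put $\chi(\theta)=\int_0^\theta(1-\eta)$. If $\sigma=2$, set $u_i=v_i+\chi(h_i)$ for all $i$. If $\sigma=1$, use this formula on $V^1$ and set $u_j=v_j-\chi(-h_j)$ on $V^2$. In both cases
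$$u_i+u_j=v_i+v_j+h_i+h_j-\operatorname{sgn}(h_i+h_j)\int_{I_e}\eta.\tag{5}$$
Let $z=z(u)$. By (5), $z_e$ lies between $a_e$ and $b_e$, and $|z_e-a_e|\le\int_{I_e}\eta$.

Call $e$ *large* if $|a_e|>\lambda$. If $e$ is not large, then $|z_e|\le\lambda$. If $e$ is large, then (5) and $|b_e|\le2$ show that $|z_e|\le\lambda$ provided
$$\int_{I_e}\eta\ge|a_e|-\lambda.\tag{6}$$

Call $e$ *short* if $e\in S$ and $0<h_i+h_j\le\ell$. On $S$ we have $h_i+h_j=a_e-b_e$. An edge which is not short therefore falls into one of three cases:

- $e\notin S$, and then $0\le z_e\le a_e$;
- $e\in S$ and $a_e\le b_e\le0$, and then $|z_e|\le|a_e|$;
- $e\in S$ and $a_e>b_e+\ell\ge\delta$, and then $|z_e|\le\max\{a_e,2\}\le(1+2/\delta)a_e$.

Let $N(\theta)$ be the number of short edges with $\theta\in I_e$. It follows that
$$\|z\|_1\le\Big(1+\frac2\delta\Big)\|a\|_1+\int_{\mathbb R}\eta N.\tag{7}$$

*Step 2. Counting short edges.* Define
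$$n^+(\theta)=|\{i:\theta\le h_i\le\theta+\ell\}|,\qquad n^-(\theta)=|\{j:\theta-\ell\le-h_j\le\theta\}|,$$
and put $g=(n^++n^-)/2$. Here $i\in V^1$ and $j\in V^2$ if $\sigma=1$, while both range over $V$ if $\sigma=2$. If $[ij]$ is short and its interval contains $\theta$, then $i$ is counted by $n^+(\theta)$ and $j$ by $n^-(\theta)$.

For $\sigma=1$, the simplicity of $G$ gives $N\le n^+n^-$, and the degree bound gives $N\le r\min\{n^+,n^-\}$. Hence
$$N\le g\min\{g,r\},\qquad\int_{\mathbb R}g\le\nu.\tag{8}$$

For $\sigma=2$ we have $n^+(-\theta)=n^-(\theta)$, so $g$ is even. Reversing the order of the ends of $e$ replaces $I_e$ by $-I_e$. Counting ordered pairs of nodes therefore gives
$$N(\theta)+N(-\theta)\le g(\theta)\min\{g(\theta),2r\},\qquad\int_0^\infty g\le\nu.\tag{9}$$

*Step 3. One large edge.* Let $f$ be large. Since $|I_f|\ge|a_f-b_f|\ge|a_f|-2$, we can choose an interval $J\subseteq I_f$ of length $|a_f|-2>\tau$. For $\theta\in J$, put $m(\theta)=2$ if $\sigma=2$ and $-\theta\in J$, and put $m(\theta)=1$ otherwise. Let $\xi=g/m$ on $J$. When $\sigma=2$, every even step function $\psi$ vanishing outside $J\cup(-J)$ satisfies
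$$\int_0^\infty\psi=\int_J\psi/m.\tag{10}$$
By (8), or by (9) and (10), we have $\int_J\xi\le\nu$.

Choose $s\ge0$ such that $\{\xi>s\}$ has measure at most $\tau$ and $\{\xi\ge s\}$ has measure at least $\tau$. Define $\eta_f$ on $J$ to be $1$ where $\xi<s$ and $0$ where $\xi>s$. Where $\xi=s$, give it a constant value in $[0,1]$ such that $\int_J(1-\eta_f)=\tau$. Then $\int_J\eta_f=|a_f|-\lambda$.

If $\sigma=1$, extend $\eta_f$ by zero. If $\sigma=2$, extend it to an even function vanishing outside $J\cup(-J)$. This is possible because $\xi(\theta)=\xi(-\theta)$ whenever both points lie in $J$. Using (8), or (9) and (10) together with $g\le2\xi$, we obtain
$$\int_{\mathbb R}\eta_fN\le\sigma\int_J\eta_f\,\xi\min\{\xi,r\}\le\sigma\min\{s,r\}\int_J\eta_f\,\xi.$$

Since $\int_J(1-\eta_f)\xi\ge\tau s$, we have $0\le\int_J\eta_f\xi\le\nu-\tau s$. We also have $\int_J\eta_f\xi\le s(|J|-\tau)$. With $H=\min\{\nu,s|J|\}$, these inequalities give
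$$\int_J\eta_f\xi\le H-\tau s\le H\Big(1-\frac{\tau s}\nu\Big)\le s|J|\Big(1-\frac{\tau s}\nu\Big).$$
By the definition of $\Phi$,
$$\int_{\mathbb R}\eta_fN\le\sigma\,\Phi(r,\nu/\tau)\,|a_f|.\tag{11}$$

*Step 4. All large edges.* Let $\eta$ be the pointwise maximum of the functions $\eta_f$, or zero if there is no large edge. Then (6) holds for every large edge, so $\|z\|_\infty\le\lambda$. Summing (11) gives $\int\eta N\le\sigma\Phi(r,\nu/\tau)\|a\|_1$. Substitution in (7) completes the proof. ∎

We can now determine the order of the price. For $r=o(n)$ it drops abruptly at $\lambda=2$.

**THEOREM 1.** *The following hold both for $P$ and for $P_{\rm bip}$.*

(i) *For each fixed $\lambda\in[1,2)$ and all $r\ge1$, we have $P(n,r,\lambda)=\Theta(n^2)$, with constants depending only on $\lambda$.*

(ii) *For all $\lambda\ge2$ and $r\ge1$, with absolute constants,*
$$P(n,r,\lambda)=\Theta\Big(1+\min\Big\{\frac{rn}\lambda,\frac{n^2}{\lambda^2}\Big\}\Big).$$

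PROOF. The price is always at least $1$.

(i) The upper bound is in Lemma 1. For the lower bound, apply Lemma 3(b) with $k=\lceil5/(2-\lambda)\rceil$ and $s=\lfloor n/L\rfloor$, for $n\ge L$. Since $L-(k+3)\lambda=(k+3)(2-\lambda)-4\ge1$, the price is at least $s^2/L$.

(ii) For $\lambda\le4$, the upper bound follows from Lemma 1 and $|S|\le\min\{rn,n^2\}$. For $\lambda>4$, Lemma 4 with $\delta=2$ bounds the price by $2+2\Phi(r,4n/\lambda)$, and (3) applies.

For the lower bound we may assume $n\ge7\lambda$. Let $L$ be the least even integer not below $6\lambda$, so that $L\le7\lambda$. Put $s=\lfloor n/L\rfloor\ge n/(14\lambda)$. Lemma 3(a) gives a price of at least $s\min\{r,s\}/2$. ∎

Over a wide range of $\lambda$, the two bounds agree in their leading constants.

**THEOREM 2.** *Let $n\to\infty$, and let $r\ge1$ and $\lambda$ vary so that $\min\{r,\sqrt n\}=o(\lambda)$ and $\lambda=o(n)$. Then*
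$$P_{\rm bip}(n,r,\lambda)=(1+o(1))\,\Phi(r,n/\lambda),\qquad P(n,r,\lambda)=(2+o(1))\,\Phi(r,n/\lambda).$$
*In particular, in this range $P\sim rn/(2\lambda)$ if $r\lambda\le n/2$, and $P\sim8n^2/(27\lambda^2)$ if $r\lambda\ge2n/3$.*

PROOF. Put $t=n/\lambda$. Then $\lambda$, $t$ and $\Phi(r,t)$ all tend to infinity. By Lemma 4 and (3), for each fixed $\delta>0$ the price is at most
$$\big(\sigma(1+\delta/2)^2+o(1)\big)\,\Phi(r,t).$$
As $\delta$ is arbitrary, both upper bounds follow.

Let $s^*\in[t/2,2t/3]$ attain the maximum in (2). Put $s=\lceil s^*\rceil$ and $\rho=\min\{r,s\}$. Then $s\to\infty$, and for large $n$
$$\rho s\le\min\{rt,t^2\}=n\min\{r/\lambda,\,n/\lambda^2\}=o(n).$$
In Lemma 3(c) and (d), take the largest $k$ with $Ls+16\rho s\le n$. Since $n/s\to\infty$, we get $L\sim n/s$, and hence $1-\lambda/L\sim1-s^*/t\ge1/3$. The two prices are therefore at least $(1-o(1))\Phi(r,t)$ and $(2-o(1))\Phi(r,t)$. ∎

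We have not determined the leading constant when $\lambda=O(\min\{r,\sqrt n\})$.

Let $\Lambda(n,r)$ be the infimum of the numbers $\lambda\ge1$ with $P(n,r,\lambda)\le\lambda$. This is the best factor within which one admissible change can always approximate both the least total change and the least largest change.

**COROLLARY 1.** *As $n\to\infty$, we have $\Lambda(n,r)\sim\sqrt{rn/2}$ if $r\le(n/2)^{1/3}$, and $\Lambda(n,r)\sim\frac23n^{2/3}$ if $r\ge n^{1/3}$.*

PROOF. In each case the stated value $\lambda_0$ satisfies the hypotheses of Theorem 2, and $2\Phi(r,n/\lambda_0)=\lambda_0$. Thus $P(n,r,\lambda_0)\sim\lambda_0$. Since $P$ is nonincreasing in $\lambda$, the number $\Lambda(n,r)$ lies between $\lambda_0$ and $P(n,r,\lambda_0)$. ∎

## 5. One change for all symmetric norms

We now allow arbitrary $\varepsilon_e\in[0,\infty]$ for which (IFM) is feasible. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\|z\|_{(k)}$ be the sum of the $k$ largest of the numbers $|z_e|$. We use Ky Fan's dominance theorem [6]: if $\|z\|_{(k)}\le\|z'\|_{(k)}$ for all $k$, then $\|z\|\le\|z'\|$ in every symmetric norm.

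Let $z$ be the feasible change of least Euclidean norm, with potentials $u$, and let $z'$ be any feasible change. The Kuhn–Tucker conditions give multipliers $y\in\mathbb R^E$ such that

- $\sum_{e\in E_i}y_e=0$ for all $i$, and $y_e\ge0$ for $e\notin S$;
- (1) holds with equality whenever $y_e\ne0$;
- $z_e$ is the point of $[-\varepsilon_e,\varepsilon_e]$ nearest to $y_e$.

Following [14], split each node $i$ into $i'$ and $i''$. An edge $e=[ij]$ with $y_e>0$ gives *forward* arcs $(i',j'')$ and $(j',i'')$. An edge with $y_e<0$ gives *backward* arcs $(j'',i')$ and $(i'',j')$. The flows $|y_e|$ on these arcs form a circulation.

Replace each arc by two parallel arcs: a *paid* arc with flow $|z_e|$ and a *free* arc with flow $|y_e|-|z_e|$. Discard arcs of flow zero, and call the resulting circulation $g^0$. For a paid arc $\alpha$ arising from $e$, put $w_\alpha=|z_e|$ and $w'_\alpha=|z'_e|$.

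Every directed cycle alternates between forward and backward arcs. By (1), the sum of $\operatorname{sgn}(y_e)(c_e+z_e)$ along it is zero, and the corresponding sum for $z'$ is nonnegative. Hence the sum of $|z'_e|-|z_e|$ along the cycle is nonnegative. On a free arc we have $|z_e|=\varepsilon_e\ge|z'_e|$. Therefore the set $C$ of paid arcs of any directed cycle satisfies
$$w'(C)\ge w(C).\tag{12}$$

**LEMMA 5.** *Let $R=8n^{2/3}$. If all $\varepsilon_e=\infty$, we may instead take $R=\sqrt{8|S|}$. Let $g$ be a circulation with $0\le g\le g^0$ whose largest value on a paid arc is $\varphi>0$. Then its support contains a directed cycle whose set $C$ of paid arcs is nonempty and satisfies*
$$|C|\le R\sqrt{w(C)/\varphi}.$$

PROOF. Take a paid arc $\alpha_0$ with $g_{\alpha_0}=\varphi$. The other arcs carry an acyclic flow $f\le g$ of value $\varphi$ from the head of $\alpha_0$ to its tail. Decompose $f$ into paths, choose one with probability proportional to its value, and add $\alpha_0$. The resulting cycle contains an arc $\alpha\ne\alpha_0$ with probability $f_\alpha/\varphi$, and it always has $w(C)\ge\varphi$.

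Put $D=n^{2/3}$ and order the nodes topologically for $f$. Since $G$ is simple, at most $2n\sqrt D$ paid arcs in the support of $f$ advance by at most $\sqrt D$ positions. Each path has at most $2n/\sqrt D$ arcs which advance further. Consequently
$$\mathbb E\sum_{\alpha\in C}\min\Big\{1,\frac{\varphi}{Dg_\alpha}\Big\}\le\frac1D+\frac{2n\sqrt D}{D}+\frac{2n}{\sqrt D}\le5D.$$
Fix a cycle for which this sum is at most $5D$. At most $5D$ arcs of $C$ have $g_\alpha\le\varphi/D$. Over the other arcs of $C$ we have $\sum1/g_\alpha\le5D^2/\varphi$ and $\sum g_\alpha\le w(C)$. By the Cauchy–Schwarz inequality, their number is at most $D\sqrt{5w(C)/\varphi}$. As $w(C)\ge\varphi$ and $5+\sqrt5<8$, the first assertion follows.

If all $\varepsilon_e=\infty$, there are no free arcs, so exactly half of the arcs of $C$ are backward. There are at most $2|S|$ backward arcs in all. Thus the sum of $1/g_\alpha$ over the backward arcs of $C$ has expectation at most $2|S|/\varphi$. For a cycle within this bound, the Cauchy–Schwarz inequality gives $(|C|/2)^2\le2|S|\,w(C)/\varphi$. ∎

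**THEOREM 3.** *Let $z$ be the feasible change of least Euclidean norm. For every feasible change $z'$ and every symmetric norm,*

(i) $\|z\|\le16n^{2/3}\|z'\|$;

(ii) *if all $\varepsilon_e=\infty$, then $\|z\|\le\min\{6\sqrt{rn},\,16n^{2/3}\}\,\|z'\|$.*

*In neither case can any choice of feasible change guarantee a factor of smaller order, even for bipartite graphs and the two norms $\ell_1$ and $\ell_\infty$. In case* (i) *this is already so for $r=1$.*

PROOF. Start with $g=g^0$. Repeatedly take a cycle from Lemma 5 and subtract from $g$ the largest possible multiple $\gamma_C$ of it, until no paid arc carries flow. Each step empties an arc, so the process ends with $w=\sum_C\gamma_C\mathbf 1_C$. Define a symmetric nonnegative matrix, indexed by the paid arcs, by
$$T=\sum_C\frac{\gamma_C}{w(C)}\,\mathbf 1_C\mathbf 1_C^{\mathsf T}.$$
By (12), $Tw'\ge w$.

Let $g^C$ be the circulation just before $C$ is subtracted. For $\alpha\in C$ we have $w(C)\ge w_\alpha$ and $\varphi\ge g^C_\alpha$. So row $\alpha$ of $T$ has sum
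$$\sum_{C\ni\alpha}\gamma_C\frac{|C|}{w(C)}\le\frac R{\sqrt{w_\alpha}}\sum_{C\ni\alpha}\frac{\gamma_C}{\sqrt{g^C_\alpha}}\le\frac R{\sqrt{w_\alpha}}\int_0^{w_\alpha}\frac{d\theta}{\sqrt\theta}=2R.$$

Add the inequalities $w_\alpha\le(Tw')_\alpha$ over the at most $2k$ paid arcs arising from the $k$ largest entries of $|z|$. Each entry of $w'$ receives a coefficient of at most $2R$, and the coefficients sum to at most $4Rk$. Each edge gives at most two entries of $w'$. Hence $2\|z\|_{(k)}\le4R\|z'\|_{(k)}$. The dominance theorem and $|S|\le rn$ now give (i) and (ii).

To see that (ii) is best possible, put $\lambda=\kappa\min\{\sqrt{rn},n^{2/3}\}$ for a sufficiently small absolute constant $\kappa>0$. We may assume $\lambda\ge2$. Theorem 1(ii) gives a bipartite instance of price greater than $\lambda$. In it, every admissible change misses the $\ell_1$ optimum or the $\ell_\infty$ optimum by a factor greater than $\lambda$.

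For (i), take the ring of Lemma 3(b) with $k=s^2$, which has $2s^3+2$ nodes. Put $\varepsilon_e=1$ on block edges and $\varepsilon_e=L$ elsewhere. Both changes in the proof of Lemma 2 are feasible, so the $\ell_1$ optimum is at most $L$ and the $\ell_\infty$ optimum is $1$. If a feasible change $z'$ has $\|z'\|_\infty\le k/6$, then (4) gives
$$L\le k+\frac k2+\frac{\|z'\|_1}{s^2},$$
and so $\|z'\|_1\ge s^2L/4$. Every feasible change therefore loses a factor of at least $s^2/6$ in one of the two norms. Taking $s$ as large as $n$ allows makes this $\Omega(n^{2/3})$. ∎

## 6. Symmetric transportation problem

The symmetric transportation problem of [14] replaces the right-hand sides of (PFM) by demands $d_i\ge0$:

(ST)
$$\begin{aligned}\text{Min}\quad&\sum_{e\in E}c_ex_e\\ \text{s.t.}\quad&\sum_{e\in E_i}x_e=d_i,\quad\forall i\in V,\qquad x\ge0.\end{aligned}$$

Let at most $r$ basic solutions be prescribed, all for the same demands. Admissible changes are again described by (1).

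**THEOREM 4.** *Theorems 1 and 3 hold for the inverse problem of* (ST), *with the worst case taken over all demand vectors as well.*

PROOF. The lower bounds are the case in which all $d_i=1$. A basic solution of (ST) has at most $n$ positive entries, so $|S|\le rn$. Lemma 1 and the upper bounds of Theorem 3 use nothing else about $S$. This proves the analogues of Theorem 1(i) and Theorem 3, and it bounds the price by $\max\{1,2rn/\lambda\}$ for $\lambda\ge2$.

It remains to prove the bound $O(1+n^2/\lambda^2)$. For $\lambda\le4$ this follows from Lemma 1. For $\lambda>4$, apply Lemma 4 with $\sigma=\delta=2$ and with $n$ in place of $r$, and use (3). ∎
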